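# A Short Convergence Proof for the Composite Augmented Lagrangian Method in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhao, Chen and Wen solve the linear program of a Markov decision process by a composite augmented Lagrangian method. Their main theorem bounds its fixed-point residual in the neural tangent kernel setting. We give a short, self-contained proof. Completing a square identifies the solution of each subproblem, freezing the activation pattern makes each inner step convex, and the dual objective controls the outer loop. The argument needs no regularity assumption on the sampling distribution. It also gives better rates, with no accumulation of errors in the last iterate.

**Key words.** Reinforcement learning; augmented Lagrangian method; proximal point method; neural tangent kernel

## 1. Introduction

A discounted Markov decision process (MDP) can be solved as a linear program (LP) whose dual variables encode an optimal policy [11]. The augmented Lagrangian method (ALM) is hard to apply to this LP from samples, because its penalty is the square of a conditional expectation. Li, Zhao, Chen and Wen [7] address this by training three networks on one quadratic penalty function. Their approach is surveyed in [2], and other uses of the ALM in reinforcement learning appear in [9, 10].

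Their main result [7, Theorem 5.8] concerns two-layer networks of width at least $m$, trained within distance $R$ of their initialization, with penalty $\beta$ and $T$ inner steps. Let $x^k$ be the $k$-th multiplier, let $\mathcal T$ be the exact ALM update, and put $D_k=\|x^k-\mathcal Tx^k\|$. The theorem asserts that

$$\frac1K\sum_{k=1}^K\mathbb E D_k^2=O(\Delta+K^{-1}R),\qquad \mathbb E D_K^2=O(K\Delta+K^{-1}R),\tag{1.1}$$

where

$$\Delta=R^{3/2}T^{-1/2}+R^{7/4}m^{-1/8}+R^2m^{-1/4}+\beta^{-1}R.$$

The proof in [7], the only one we know, uses five lemmas. It establishes restricted strong convexity and imports two estimates from [8]. It then compares the outputs, the objective and the gradient with their linearizations, and finally tracks the distance to a dual solution.

Our proof draws on known ideas. The link between the ALM and the proximal point method is Rockafellar's [12]. Proximal iterations with bounded errors were studied by Zaslavski [13]; see also [6]. Freezing the activation pattern at the current iterate comes from Ji and Telgarsky [5]. The linearization estimate in Lemma 3.4 is a version in expectation of one by Ji, Li and Telgarsky [4]. We prove each of these ingredients in the form needed.

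Three changes account for the simplification.

- The penalty function is an augmented Lagrangian plus a square. This gives both its minimizer and the required error bound, without restricted strong convexity.
- Every inner step is an exact projected gradient step for a convex quadratic. One linearization estimate therefore replaces the five in [7, Lemma 5.5], and no gradients of the objective are compared.
- The outer loop is measured by the dual objective. The averaged bound then follows directly from the definition of $\mathcal T$.

Theorem 3.6 gives bounds for all $R,T,m,K$, and these imply (1.1) for every fixed $R$. The constants in (1.1) are also independent of $R\ge1$ once $T\ge R$ and $m\ge R^5$, which covers every case with $\Delta\le R$.

Section 2 fixes the setting and section 3 contains the complete proof. Section 4, on which the proof does not depend, points out defects in the hypotheses of [7] and shows that uniformity in $R$ needs some condition on $T$ and $m$. All references to [7] are to its arXiv version of May 2021.

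## 2. Preliminaries

### 2.1. LP Formulation

Let $(\mathcal S,\mathcal A,P,r,\rho_0,\gamma)$ be a finite MDP with $0<\gamma<1$. A positive probability distribution $w$ on $\mathcal S\times\mathcal A$ defines the inner product $\langle x,y\rangle=\sum_{s,a}w(s,a)x(s,a)y(s,a)$. Functions carry the associated norm, triples of functions the product norm, and parameters the Euclidean norm. We write $\Pi$ for the nearest-point projection.

Put $(BV)(s,a)=V(s)-\gamma\sum_{s'}P(s'|s,a)V(s')$. The dual LP maximizes $\langle r,x\rangle$ over

$$\Omega=\{x\ge0:\ \langle x,BV\rangle=\rho_0^\top V\ \text{ for all }V\}.$$

This set contains the discounted occupancy measure of any policy, divided by $w$. It is compact, since $V\equiv1$ gives $\langle x,1\rangle=1/(1-\gamma)$. Let $M=\max_{x\in\Omega}\|x\|$. For fixed $\mu>0$, the proximal map of the dual LP is

$$\mathcal Ty=\arg\min_{x\in\Omega}\big\{\|x-y\|^2-2\mu\langle r,x\rangle\big\}=\Pi_\Omega(y+\mu r).\tag{2.1}$$

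Its fixed points are exactly the dual solutions.

For a value function $V$, a slack $h$, a multiplier $y$ and a number $q>0$, define

$$Z(V,h;y)=y+\mu(h+r-BV),\qquad \mathcal L_q(V,h;y)=\rho_0^\top V+\frac q{2\mu}\|Z(V,h;y)\|^2.$$

The augmented Lagrangian of [7] is $\mathcal L_1$.

### 2.2. The Quadratic Penalty Scheme

The pairs $(s,a)$ are vectors of norm at most one in $\mathbb R^d$. Throughout, $C$ denotes a constant depending only on the MDP, $w$, $\mu$ and $d$.

Each of $V,h,x$ is a network

$$z\mapsto\frac1{\sqrt n}\sum_{i=1}^n b_i\max\{W_i^\top z,0\},$$

with $z=s$ for $V$ and $z=(s,a)$ otherwise. The signs $b_i$ are not trained. They are uniform on $\{\pm1\}$ for $V$ and $x$, and equal to $1$ for $h$. The initial weights are independent, with $W_i^0\sim\mathcal N(0,I/d')$, where $d'\le d$ is the input dimension.

Each network has its own width $n\ge m$. Its weights are confined to a ball of radius at most $R$ about $W^0$. Let $\zeta$ collect all trained weights, let $\Xi$ be the product of the three balls, and let $\Gamma(\zeta)=(V,h,x)$ be the output.

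The Jacobian $J(\zeta)$ of $\Gamma$ is block diagonal, with blocks

$$(J(W)U)(z)=\frac1{\sqrt n}\sum_{i=1}^n b_i\,\mathbf 1\{W_i^\top z\ge0\}\,U_i^\top z.$$

From this formula and the Cauchy–Schwarz inequality,

$$\Gamma(\zeta)=J(\zeta)\zeta,\qquad\|J(\zeta)\|\le1,\qquad\text{the $h$-component of $\Gamma(\zeta)$ is nonnegative.}\tag{2.2}$$

Fix $\beta>1/(4\mu)$, and let $x^k$ be the $x$-component of $\Gamma(\zeta^k)$. The $k$-th subproblem of [7, section 5.2] has the objective

$$F_k(V,h,x)=\rho_0^\top V+\frac1{2\mu}\langle x,Z\rangle+\frac\beta2\|x-Z\|^2,\qquad Z=Z(V,h;x^k).$$

Its Hessian does not depend on $k$ and has norm $L\le C\beta$. Starting from $\zeta^{k,0}=\zeta^k$, the method computes

$$\zeta^{k,t+1}=\Pi_\Xi\Big(\zeta^{k,t}-\alpha J(\zeta^{k,t})^*\nabla F_k\big(\Gamma(\zeta^{k,t})\big)\Big),\qquad\zeta^{k+1}=\frac1T\sum_{t=1}^T\zeta^{k,t}.\tag{2.3}$$

We allow any $0<\alpha\le1/L$, which includes the step sizes $\alpha\le1/(\sqrt3L)$ of [7]. The only hypothesis we need is part (i) of [7, Assumption 1].

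**Assumption 1.** For every $k\ge0$, some minimizer of $F_k$ over $\{h\ge0\}$ belongs to $J(\zeta^0)\Xi$.

This is a condition on the random initialization. We let $\mathcal E$ be any event on which it holds, and write $\mathbb E_{\mathcal E}X=\mathbb E[\mathbf 1_{\mathcal E}X]$. In [7] it is assumed outright, in which case $\mathbb E_{\mathcal E}=\mathbb E$.

## 3. Theoretical Analysis

### 3.1. General convergence

The first lemma expands $\mathcal L_q$ about a minimizer.

**Lemma 3.1.** *Let $(\tilde V,\tilde h)$ minimize $\mathcal L_q(\cdot,\cdot\,;y)$ over $\{h\ge0\}$. Put $\tilde Z=Z(\tilde V,\tilde h;y)$ and $u=q\tilde Z$. Then $u=\Pi_\Omega(q(y+\mu r))$ and $\langle u,\tilde h\rangle=0$. For all $V$ and all $h$, of any sign,*

$$\mathcal L_q(V,h;y)-\mathcal L_q(\tilde V,\tilde h;y)=\langle u,h\rangle+\frac q{2\mu}\|Z(V,h;y)-\tilde Z\|^2.\tag{3.1}$$

*Proof.* The derivative at the minimizer is the linear form $(V,h)\mapsto\rho_0^\top V+\langle u,h-BV\rangle$. The optimality conditions therefore say that $u\in\Omega$ and $\langle u,\tilde h\rangle=0$, and Taylor's formula becomes (3.1). For every $v\in\Omega$,

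$$\langle q(y+\mu r)-u,\,v-u\rangle=q\mu\langle B\tilde V-\tilde h,\,v-u\rangle=-q\mu\langle\tilde h,v\rangle\le0.$$

This characterizes the projection. ∎

The second lemma treats the outer loop with errors of bounded size.

**Lemma 3.2.** *Suppose that a sequence $(x^k)$ satisfies*

$$\operatorname{dist}(x^1,\Omega)\le\delta,\qquad\|x^{k+1}-\mathcal Tx^k\|\le\delta\quad(k\ge1).\tag{3.2}$$

*Put $G=\max\{2\mu M\|r\|,16M^2\}$. Then, for all $K\ge1$,*

$$\frac1K\sum_{k=1}^KD_k^2\le\delta^2+\frac{2G}K,\qquad D_K^2\le\delta^2+4M\delta+\frac{2G}K.$$

*Proof.* Let $x^*$ be a dual solution. Put $u^1=\Pi_\Omega x^1$, $u^{k+1}=\mathcal Tx^k$ and $g_k=\mu\langle r,x^*-u^k\rangle\in[0,G]$. In (2.1) with $y=x^k$, compare the minimizer $u^{k+1}$ with the feasible point $u^k$. This gives

$$D_k^2+2g_{k+1}\le\delta^2+2g_k.\tag{3.3}$$

Summing over $k$ proves the first bound.

By (3.3), the second bound follows from $g_k\le2M\delta+G/k$, which we prove by induction. The case $k=1$ is clear. Since $u^{k+1}$ is the projection of $x^k+\mu r$,

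$$g_{k+1}\le\langle u^{k+1}-x^k,\,x^*-u^{k+1}\rangle\le2MD_k.$$

This gives the claim for $k+1$ unless $D_k>\delta+G/(2M(k+1))$. In that case

$$D_k^2-\delta^2\ge\frac{G^2}{4M^2(k+1)^2}\ge\frac{4G}{(k+1)^2}\ge\frac{2G}{k(k+1)},$$

and (3.3) gives $g_{k+1}\le g_k-\frac G{k(k+1)}\le2M\delta+\frac G{k+1}$. ∎

These lemmas already yield the other convergence result of the source, [7, Theorem 5.3], with summable errors relaxed to vanishing errors. We read its phrase "the optimal solution" as presupposing uniqueness. The result is not used later.

**Theorem 3.3.** *Let $(V^k,h^k,x^k)$ be any sequence with $h^k\ge0$ for which*

$$\epsilon_L^k=\mathcal L_1(V^{k+1},h^{k+1};x^k)-\inf_{V,\,h\ge0}\mathcal L_1(V,h;x^k),\qquad\epsilon_x^k=\|x^{k+1}-Z(V^{k+1},h^{k+1};x^k)\|^2$$

*both tend to zero. Then the distance from $x^k$ to the set of dual solutions tends to zero. In particular, $x^k$ converges to the dual solution if it is unique.*

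*Proof.* A quadratic function that is bounded below on a polyhedron attains its infimum there [3]. Lemma 3.1 with $q=1$ thus gives $\|x^{k+1}-\mathcal Tx^k\|\le(\epsilon_x^k)^{1/2}+(2\mu\epsilon_L^k)^{1/2}\to0$. Hence $(x^k)$ is bounded, and Lemma 3.2 applied to its tails gives $D_k\to0$. Every limit point is therefore a fixed point of $\mathcal T$. ∎

### 3.2. Convergence in the neural tangent kernel setting

Apart from (2.2), the networks enter only through

$$\eta=\sup_{\zeta,\zeta'\in\Xi}\big\|\big(J(\zeta)-J(\zeta^0)\big)\zeta'\big\|.$$

We estimate it by counting the units that can change activation.

**Lemma 3.4.** *With $\lambda=R^{4/3}m^{-1/6}$, we have $\mathbb E\eta^2\le12(1+\sqrt d)\lambda^2$.*

*Proof.* Fix one network and one input $z$. By homogeneity it suffices to treat $\|z\|=1$. Let $W,U$ lie in the ball about $W^0$, and let $I$ be the set of units whose activation at $z$ differs between $W$ and $W^0$.

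For $i\in I$ we have $|z^\top W_i^0|\le\|W_i-W_i^0\|$, and hence $|z^\top U_i|\le\|U_i-W_i^0\|+\|W_i-W_i^0\|$. For any $\tau>0$, at most $R^2/\tau^2$ units satisfy $\|W_i-W_i^0\|>\tau$. The Cauchy–Schwarz inequality now gives

$$\big|\big((J(W)-J(W^0))U\big)(z)\big|^2\le\frac{4R^2|I|}n\le\frac{4R^2}n\Big(\#\{i:|z^\top W_i^0|\le\tau\}+\frac{R^2}{\tau^2}\Big).$$

The right side does not involve $W$ or $U$. The Gaussian density bound gives $\mathbb P(|z^\top W_i^0|\le\tau)\le\tau\sqrt d$. With $\tau=(R^2/n)^{1/3}$, the right side therefore has mean at most $4(1+\sqrt d)\lambda^2$. Average over the inputs with weights $w$, and add the three networks. ∎

The next lemma shows that the inner loop computes $\mathcal T$ up to a uniform error. From now on,

$$q=1-\frac1{4\mu\beta}\in(0,1).$$

**Lemma 3.5.** *On $\mathcal E$, the iterates of (2.3) satisfy (3.2) with*

$$\delta^2=\frac C{q^2}\Big(\frac{R^2}{\alpha T}+\eta+\beta\eta^2+\frac1{\beta^2}\Big).$$

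*Proof.* Fix $k\ge0$. Let $\tilde\Gamma=(\tilde V,\tilde h,\tilde x)=J(\zeta^0)\zeta^*$, with $\zeta^*\in\Xi$, be the minimizer in Assumption 1.

*Step 1: the subproblem.* Completing the square gives

$$Q(x,Z):=\frac1{2\mu}\langle x,Z\rangle+\frac\beta2\|x-Z\|^2=\frac q{2\mu}\|Z\|^2+\frac\beta2\|x-(2q-1)Z\|^2.$$

Thus $F_k=\mathcal L_q+\frac\beta2\|x-(2q-1)Z\|^2$ is convex, the pair $(\tilde V,\tilde h)$ minimizes $\mathcal L_q$, and $\tilde x=(2q-1)\tilde Z$. By Lemma 3.1,

$$\tilde x=(2-1/q)\,u,\qquad u=\Pi_\Omega\big(q(x^k+\mu r)\big).\tag{3.4}$$

For any $\Gamma=(V,h,x)$, identity (3.1) gives $F_k(\Gamma)-F_k(\tilde\Gamma)-\langle u,h\rangle=Q(x-\tilde x,Z-\tilde Z)$. This is the quadratic part of $F_k$ evaluated at $\Gamma-\tilde\Gamma$. Since $Q$ is symmetric in its two arguments, we obtain

$$\frac q{2\mu}\|x-\tilde x\|^2\le F_k(\Gamma)-F_k(\tilde\Gamma)-\langle u,h\rangle\le\frac L2\|\Gamma-\tilde\Gamma\|^2.\tag{3.5}$$

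*Step 2: the inner loop.* Write $\zeta_t=\zeta^{k,t}$, $J_t=J(\zeta_t)$ and $f_t(\zeta)=F_k(J_t\zeta)$. By (2.2), $f_t$ is convex with an $L$-Lipschitz gradient, and (2.3) reads $\zeta_{t+1}=\Pi_\Xi(\zeta_t-\alpha\nabla f_t(\zeta_t))$. We make the usual projected gradient estimate (cf. [1]):

$$\begin{aligned}f_t(\zeta_{t+1})-f_t(\zeta^*)&\le\nabla f_t(\zeta_t)^\top(\zeta_{t+1}-\zeta^*)+\frac{\|\zeta_{t+1}-\zeta_t\|^2}{2\alpha}\\&\le\frac{(\zeta_t-\zeta_{t+1})^\top(\zeta_{t+1}-\zeta^*)}\alpha+\frac{\|\zeta_{t+1}-\zeta_t\|^2}{2\alpha}\\&=\frac{\|\zeta_t-\zeta^*\|^2-\|\zeta_{t+1}-\zeta^*\|^2}{2\alpha}.\end{aligned}$$

The first inequality uses smoothness and convexity, and the second uses the projection.

Since $\|J_t\zeta^*-\tilde\Gamma\|\le\eta$ and $\langle u,\tilde h\rangle=0$, the upper bound in (3.5) gives $f_t(\zeta^*)\le F_k(\tilde\Gamma)+M\eta+L\eta^2/2$. Put

$$\bar\Gamma=(\bar V,\bar h,\bar x)=\frac1T\sum_{t=0}^{T-1}J_t\zeta_{t+1}.$$

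Averaging over $t$, and using convexity and $(\operatorname{diam}\Xi)^2\le12R^2$, we get

$$F_k(\bar\Gamma)-F_k(\tilde\Gamma)\le\frac{6R^2}{\alpha T}+M\eta+\frac L2\eta^2.\tag{3.6}$$

*Step 3: comparison with $\mathcal T$.* Both $\bar\Gamma$ and $\Gamma(\zeta^{k+1})$ lie within $\eta$ of $J(\zeta^0)\zeta^{k+1}$, so they lie within $2\eta$ of each other. As $u$ and the slack of $\Gamma(\zeta^{k+1})$ are nonnegative, $\langle u,\bar h\rangle\ge-2M\eta$. Passing from $x^{k+1}$ to $u$ through $\bar x$ and $\tilde x$, and using (3.4)–(3.6), we find

$$\|x^{k+1}-u\|\le\delta_0:=2\eta+\Big[\frac{2\mu}q\Big(\frac{6R^2}{\alpha T}+3M\eta+\frac L2\eta^2\Big)\Big]^{1/2}+\frac{1-q}qM.$$

This holds for every $k\ge0$, so $\operatorname{dist}(x^k,\Omega)\le\delta_0$ for all $k\ge1$. Because $\Pi_\Omega$ is nonexpansive, (2.1) and (3.4) then give

$$\|x^{k+1}-\mathcal Tx^k\|\le\delta_0+(1-q)\big(M+\delta_0+\mu\|r\|\big)\qquad(k\ge1).$$

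The lemma follows from $1-q=1/(4\mu\beta)<1$ and $L\le C\beta$. ∎

Combining the lemmas gives the main theorem.

**Theorem 3.6.** *Let $\beta>1/(4\mu)$ and $0<\alpha\le1/L$, and suppose that Assumption 1 holds on $\mathcal E$. Put*

$$\varepsilon=\frac1{q^2}\Big(\frac{R^2}{\alpha T}+\frac{R^{4/3}}{m^{1/6}}+\frac{\beta R^{8/3}}{m^{1/3}}+\frac1{\beta^2}\Big).$$

*For all $R>0$ and $T,m,K\ge1$, the iterates of (2.3) satisfy*

$$\frac1K\sum_{k=1}^K\mathbb E_{\mathcal E}D_k^2\le C\Big(\varepsilon+\frac1K\Big),\qquad\mathbb E_{\mathcal E}D_K^2\le C\Big(\varepsilon+\sqrt\varepsilon+\frac1K\Big).\tag{3.7}$$

*Consequently, for each $R$, both bounds in (1.1) hold for $\mathbb E_{\mathcal E}$ and all $T,m,K$. Their constants are also independent of $R$ when $R\ge1$, $T\ge R$ and $m\ge R^5$.*

*Proof.* By Lemma 3.4 and Jensen's inequality, the number $\delta$ of Lemma 3.5 satisfies $\mathbb E\delta^2\le C\varepsilon$ and $\mathbb E\delta\le C\sqrt\varepsilon$. Applying Lemma 3.2 on $\mathcal E$ and taking expectations gives (3.7).

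Since $2\sqrt\varepsilon\le K\varepsilon+1/K$, both bounds in (1.1) follow from $\varepsilon=O(\Delta)$. For fixed $R$ this is clear term by term. If $R\ge1$, $T\ge R$ and $m\ge R^5$, then $R^2/T\le R^{3/2}T^{-1/2}$ and

$$\lambda\le R^{7/4}m^{-1/8},\qquad\lambda^2=R^{7/4}m^{-1/8}\,(R^{22}/m^5)^{1/24}\le R^{7/4}m^{-1/8}.$$

Therefore

$$\varepsilon\le q^{-2}\Big(\alpha^{-1}R^{3/2}T^{-1/2}+(1+\beta)R^{7/4}m^{-1/8}+4\mu\,\beta^{-1}R\Big),\tag{3.8}$$

as required. ∎

The coefficients in (3.8) correspond to quantities that [7] also absorbs into $O(\cdot)$: the inverse step size, the Lipschitz constant $L$, and the factor $q^{-2}$ in $(4\mu\beta-1)^{-2}=q^{-2}(4\mu\beta)^{-2}$. The coefficients of $\beta^{-1}R$ and $K^{-1}R$ stay bounded as $\beta\to\infty$.

Formula (3.4) also corrects [7, Lemma 5.7], which omits the factor $q$ inside the projection.

## 4. Remarks on the Assumptions

### 4.1. The Role of the Event $\mathcal E$

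Part (ii) of [7, Assumption 1] requires $w\{|v^\top(s,a)|<\tau\}\le c\tau$ for all unit vectors $v$ and all $\tau>0$. On a finite space this fails: take $v$ orthogonal to one pair and let $\tau\to0$.

Part (i) cannot hold almost surely if some input is nonzero. It places the unbounded random variable $x^0$ within distance $R$ of the bounded set $(2-1/q)\Omega$.

Read literally, [7, Theorem 5.8] is thus vacuously true for all parameter values. Section 3 makes no use of this. It drops part (ii) and requires part (i) only on an event.

### 4.2. The Slack Network

The architecture of [7] limits the probability of $\mathcal E$. By Lemma 3.1, $\tilde h$ vanishes at some pair. A slack network of width $n$ with all $b_i=1$, however, starts at size of order $\sqrt n$ on every nonzero input. If no input is zero, $\mathcal E$ is therefore unlikely when $R=o(\sqrt n)$.

Our proof does not rely on this architecture. It applies unchanged to a tabular slack $h(s,a)=\psi_{s,a}$ with $\psi\ge0$ and $\|\psi\|\le R$. That block satisfies (2.2), contributes nothing to $\eta$, and has no such obstruction.

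### 4.3. Uniformity in the Radius

The proof in [7] bounds the change of a network output over $\Xi$ by $R^{1/2}$, whereas the Cauchy–Schwarz inequality gives $R$. The following example shows that (1.1), with $\mathbb E_{\mathcal E}$, cannot be uniform in $R$ for all $T$ and $m$.

Take one state $s=1$ and one action $a=0$, with $r=0$, $\gamma=1/2$, $\mu=\beta=1$ and $T=K=1$. Fix $\alpha\le1/L\le1$. Give all three networks width $m$, with radius $\sqrt m$ for $h$ and $x$, and radius $R=4\sqrt m$ for $V$. Then $\Omega=\{2\}$, and $F_k$ is minimized at $(2x^k-16/3,\,0,\,4/3)$.

As $m\to\infty$, the law of large numbers shows that, in probability,

- the initial outputs satisfy $V^0,x^0=o(\sqrt m)$ and $h^0/\sqrt m\to\kappa=1/(2\sqrt\pi)$;
- in each network, the fraction of active units tends to $1/2$.

Each linearized network therefore ranges over an interval about its initial output, with half-length $2^{-1/2}+o(1)$ times its radius. Since $|x^k|\le|x^0|+\sqrt m$ for all $k$, Assumption 1 holds on an event $\mathcal E$ of probability tending to one.

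At the initial point, $\partial_xF_0=x^0-Z/2=-(\kappa/2+o(1))\sqrt m$. The first step thus shifts each active preactivation of the multiplier network by $b_i(\alpha\kappa/2+o(1))$, and it stays inside the ball. No unit's contribution to the output decreases, and about a quarter of the units are active with $b_i=1$. Hence $x^1\ge(\alpha\kappa/8-o(1))\sqrt m$.

It follows that $\mathbb E_{\mathcal E}D_1^2$ is at least of order $m$, while $\Delta+R=O(m^{3/4})$.

## 5. Conclusion

The residual bounds of [7] follow from a completed square, a projected gradient inequality, a count of activation changes and the recursion (3.3). For fixed $R$, the error terms $T^{-1/2}$, $m^{-1/8}$ and $\beta^{-1}$ in the averaged bound improve to $T^{-1}$, $m^{-1/6}$ and $\beta^{-2}$. The last-iterate bound loses its factor $K$. As in [7], the analysis concerns the exact-gradient scheme (2.3), not the sampled algorithm with target networks.
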